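\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{Experimental Design Networks without Sampling:\\
A Deterministic Efficient Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learners at the edge of a network compete for the links that carry their training data. In an experimental design network, they fit Bayesian linear models to Poisson data streams, and rates are chosen to maximize the sum of their expected D-optimality objectives. The published algorithms for this problem are randomized and guarantee a factor $1-1/e$, up to an additive error. We give a \emph{deterministic} algorithm that attains a factor $1-\epsilon$ with no additive error. Its running time is $2^{O(\epsilon^{-9}\log(2/\epsilon))}$ times a fixed polynomial in the bit length of the input. The dimension, the rates and the signal-to-noise ratios are arbitrary. We first show that a sum of $O(\eta^{-3})$ independent count vectors, each with only approximately pairwise independent coordinates, reproduces the expected log-determinant of a Poisson sample within a factor $1\pm\eta$. We then optimize the resulting finite average by local search and linear programming duality.
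\end{abstract}

\section{Introduction}

We consider learners that train local models on data produced elsewhere in a network. Sensors in a city, for instance, may feed one agency that forecasts traffic and another that forecasts pollution. When the links cannot carry every measurement, the operator must decide how much of each stream each learner receives.

Liu, Li, Su, Yeh and Ioannidis~\cite{liu} formalized this decision as the \emph{experimental design network} problem. A learner's utility is the expected log-determinant of its posterior precision matrix, where the expectation is over Poisson arrivals. The aggregate utility $U$ is maximized over a polytope $\D$ of feasible rates; we write $\OPT$ for the maximum. Their main theorem~\cite[Thm.~2]{liu} gives a Frank--Wolfe algorithm whose output satisfies
\begin{equation}\label{eq:old}
U(\lambda)\ge(1-e^{\epsilon_1-1})\,\OPT-\epsilon_2
\qquad\text{with probability }1-\epsilon_0 .
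\end{equation}
The number of iterations and samples is polynomial in the \emph{magnitudes} of the rates and of the acquisition time.

In this paper, we raise the factor in \eqref{eq:old} to $1-\epsilon$ and remove both the additive error and the randomness, in time polynomial in the \emph{bit length} of the input. Removing the randomness is the main difficulty. A short computation shows that $U$ is concave, but this does not tell us how to evaluate it. The utility is an expectation over as many independent counts as there are features. At high signal-to-noise ratio it encodes the expected rank of a random subset of arbitrary real vectors. Our contributions are the following.
\begin{itemize}
\item We prove that $k$ independent copies of a count vector obeying a second-moment bound can replace Poisson arrivals, at a relative error of $O(k^{-1/3})$ (Theorem~\ref{thm:prg}). The error does not depend on the features, their number, the dimension, the prior or the noise.
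\item We give a deterministic $(1-\epsilon)$-approximation algorithm for every instance of the problem (Theorem~\ref{thm:main}). The degree of the polynomial in its running time does not depend on $\epsilon$. It also computes $\OPT$ within the same factor.
\item We extend the guarantee to multicast constraints, heterogeneous noise and finitely supported feature distributions.
\end{itemize}
To our knowledge, no deterministic polynomial-time approximation scheme was previously known even for evaluating $U$ at one point. Our dependence on $\epsilon$ is far too large for practical use, and we report no experiments.

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and background, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the theorems and their proofs, with the lemmas proved in the appendix. Extensions and open questions follow in Sections~\ref{sec:ext} and~\ref{sec:concl}.

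\section{Related Work}\label{sec:related}

\noindent\textbf{Experimental Design Networks.}
The guarantee \eqref{eq:old} rests on continuous DR-submodularity and the Frank--Wolfe variant of Bian et al.~\cite{bian}. Li et al.~\cite{li} later treated multicast transmission, Gaussian features and distributed execution. Their factor is also $1-1/e$, and they also sample gradients. Both papers regard the objective as non-concave; Lemma~\ref{lem:concave} shows that the objective of~\cite{liu} is concave. That lemma follows the method of Dughmi, Roughgarden and Yan~\cite{dry}, who used the discrete Hessian to prove that Poisson rounding makes matroid rank functions concave.

\smallskip\noindent\textbf{Deterministic Submodular Optimization.}
Continuous greedy~\cite{ccpv} evaluates the multilinear relaxation by sampling. \"Ozcan, Moharrer and Ioannidis~\cite{ozcan} replace sampling by Taylor expansion when the objective is a composition of analytic and multilinear functions. Buchbinder and Feldman~\cite{bf} derandomize algorithms for set functions by changing the relaxation. Changing it is not an option here, since the Poisson expectation is itself the objective.

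\smallskip\noindent\textbf{Limited Independence.}
Gupta et al.~\cite{gupta} obtain contention resolution schemes under pairwise independence for several classes of matroids. In contrast, Dughmi, Kalayci and Patel~\cite{dkp} construct a pairwise independent set of vectors in $\mathbb F_q^d$ with expected rank below $3$, although independent sampling with the same marginals gives rank $\Omega(d)$. A union of $k$ such sets has expected rank below $3k$. Hence Theorem~\ref{thm:prg} is false for general monotone submodular functions, and its proof must use the geometry of real vectors.

\smallskip\noindent\textbf{Techniques.}
Rescaling vectors and then bounding their rank by two traces is an idea from Forster~\cite{forster} and Barak et al.~\cite{bdwy}. Our rescaling solves a fixed-point equation of the kind used for deterministic equivalents of random matrices~\cite{hln}. The formula for the expected determinant of a Poisson sample appears in~\cite{dlm}. Our hash family is a standard almost pairwise independent one~\cite{nn,aghp}. Comparing a local optimum with the points above and below it follows Feige, Mirrokni and Vondr\'ak~\cite{fmv}. Running the ellipsoid method with an approximate oracle follows Carr and Vempala~\cite{cv}.

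\section{Technical Preliminary}\label{sec:prelim}

\subsection{The Log-Determinant and Its Poisson Expectation}
Fix real vectors $a_1,\dots,a_p$ of a common dimension. For $z\in\R_+^p$, let $N_z$ have independent Poisson coordinates with means $z_i$. Define
\[
M(z)=\sum_{i=1}^p z_ia_ia_i^\top,\qquad
f(n)=\log\det(I+M(n)),\qquad F(z)=\E f(N_z).
\]
Inequalities between vectors are coordinatewise. Two vectors $y,z$ are \emph{comparable} if $y\le z$ or $y\ge z$.

We use the following standard facts (see~\cite{horel} and~\cite[Lemma~1]{liu}). The function $f$ is nondecreasing on $\N^p$, with $0\le f(n)\le\sum_in_i\|a_i\|^2$. It is \emph{DR-submodular}: for each $m\in\N^p$, the increment $f(n+m)-f(n)$ is nonincreasing in $n$. Finally, for fixed $n$,
\begin{equation}\label{eq:shift}
f(n+m)-f(n)=\log\det\Big(I+\sum_im_i\tilde a_i\tilde a_i^\top\Big),
\qquad \tilde a_i=(I+M(n))^{-1/2}a_i .
\end{equation}
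Thus the increments of $f$ are functions of the same form as $f$.

\begin{lem}\label{lem:concave}
The function $F$ is nondecreasing and concave on $\R_+^p$, with $F(0)=0$. In particular, $\min(1,t)F(z)\le F(tz)\le\max(1,t)F(z)$ for all $t\ge0$.
\end{lem}
The proof is in Appendix~\ref{app:concave}.

\subsection{Separation and Optimization}
We use the ellipsoid method in the following form.
\begin{lem}[Gr\"otschel, Lov\'asz and Schrijver {\cite[Thm.~6.4.1]{gls}}]\label{lem:gls}
Let $\mathcal P\subseteq\R^n$ be defined by linear inequalities, each of bit length at most $\varphi$. Suppose an oracle, given a rational point, either confirms that it lies in $\mathcal P$ or returns a defining inequality that it violates. There is a deterministic algorithm that, given $n$, $\varphi$ and the oracle, finds a point of $\mathcal P$ or asserts that $\mathcal P$ is empty. Its running time, including the number and length of its queries, is $\poly(n,\varphi)$.
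\end{lem}

\section{Problem Formulation}\label{sec:problem}

\subsection{Network Model}
We use the model of~\cite{liu}. The network is a directed acyclic graph with sources, intermediate nodes and a set $\mathcal L$ of learners. Each sample has a feature vector $x$ from a finite set $\mathcal X\subset\R^d$, and a label of some type $t$ with Gaussian noise of variance $\sigma_t^2>0$. Learner $\ell$ uses labels of type $t^\ell$ and has a Gaussian prior with covariance $\Sigma_\ell\succ0$.

An allocation $\lambda$ assigns a rate $\lambda^e_{x,t}\ge0$ to each link $e$, feature $x$ and type $t$. It must meet two kinds of constraints. The total rate on each link is at most its capacity. For each $(x,t)$, the outflow of a node other than a learner is at most its inflow, where the inflow of a source is its given generation rate. These constraints define the polytope $\D$. We write $\lambda_x^\ell$ for the inflow of $(x,t^\ell)$ at learner $\ell$.

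\subsection{Networked Learning Problem}
During a period of length $T$, learner $\ell$ receives independent Poisson numbers $n_x^\ell$ of samples, with means $T\lambda_x^\ell$. The problem is to maximize
\begin{equation}\label{eq:problem}
U(\lambda)=\sum_{\ell\in\mathcal L}\Big(\E\log\det\Big(\Sigma_\ell^{-1}+\sum_{x\in\mathcal X}\frac{n_x^\ell}{\sigma_{t^\ell}^2}xx^\top\Big)-\log\det\Sigma_\ell^{-1}\Big)
\quad\text{over }\lambda\in\D .
\end{equation}
The features, variances, covariances, rates, capacities and $T$ are rationals written in binary. We denote the bit length of the instance by $\nu$.

All learners fit into a single determinant. Let $p=|\mathcal L||\mathcal X|$. For $i=(\ell,x)$, let $a_i\in\R^{d|\mathcal L|}$ equal $\Sigma_\ell^{1/2}x/\sigma_{t^\ell}$ in block $\ell$ and zero elsewhere, and set $z_i(\lambda)=T\lambda_x^\ell$. Then
\[
U(\lambda)=F(z(\lambda)),\qquad \OPT=\max_{z\in\Q}F(z),\qquad \Q=\{z(\lambda):\lambda\in\D\}.
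\]
The square roots appear only in the analysis, since $\|a_i\|^2$ and $e^{f(n)}$ are rationals computable in polynomial time. We solve linear programs over $\Q$ in the variables $\lambda$.

\section{Main Results}\label{sec:main}

\subsection{Replacing Poisson Arrivals}

\begin{Def}
A \emph{batch} is a finitely supported random vector $B\in\N^p$ whose mean $b=\E B$ satisfies
\[
\E[B_iB_j]\le 2b_ib_j+b_i\mathbf 1[i=j]\qquad\text{for all }i,j.
\]
\end{Def}
Nothing is assumed about moments of order three or more. Our first result says that a few independent batches nevertheless behave like a Poisson sample.

\begin{thm}\label{thm:prg}
Let $B^1,\dots,B^k$ be independent copies of a batch with mean $b$, where $k\ge8$. For all real vectors $a_1,\dots,a_p$,
\[
\big(1-\tfrac52k^{-1/3}\big)F(kb)\ \le\ \E f(B^1+\dots+B^k)\ \le\ \big(1+k^{-1/2}\big)F(kb).
\]
\end{thm}
We prove it in Section~\ref{sec:proof1}.

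\subsection{Algorithm and Theoretical Guarantee}\label{sec:alg}
Given $\epsilon\in(0,1)$, let $r\ge32$ be the least power of two with $r\ge17/\epsilon$. Set
\[
\theta=r^{-2},\quad\gamma=1-\theta,\quad\eta=r^{-3},\quad K=128r^9,\quad L=K/\eta,\quad\tau=\eta/(3p).
\]

\noindent\textbf{Grid.}
A batch with very small nonzero means needs a large sample space, so we evaluate the objective only on a grid. Let $E\ge0$ be the least integer such that $u=2^{E+1}$ satisfies $\eta u\ge\max_{z\in\Q}\|z\|_\infty$. Put
\[
\Gamma=\{j2^e\eta:\ j=0,\dots,2/\eta,\ \ e=0,\dots,E\}.
\]
This set has $\poly(\nu,r)$ elements. They are multiples of $\eta$, and the largest is $u$. Points of $\Gamma^p$ need not be feasible. The output will dominate a convex combination of them.

\smallskip\noindent\textbf{Utility Estimator.}
Let $l=\lceil\log_2(p+1)\rceil$, and let $q$ be the least power of two with $q\ge lL$. For $i=1,\dots,p$, let $P_i$ be the polynomial over $\mathbb F_q$ whose coefficients are the $l$ binary digits of $i$. Fix a map $\phi:\mathbb F_q\to\{0,\dots,L-1\}$ whose fibers have equal size. For a uniform \emph{seed} $(\alpha_0,\alpha_1,\alpha_2)\in\mathbb F_q^3$ and for $w\in\Gamma^p$, define
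\[
h_i=\phi\big(\alpha_1P_i(\alpha_0)+\alpha_2\big),\qquad B_i(w)=\lfloor w_i/K+h_i/L\rfloor .
\]
Let $B^1(w),\dots,B^K(w)$ use independent seeds, and let $k_j=\lceil\gamma^jK\rceil$. Define
\begin{equation}\label{eq:S}
S(w)=\frac1r\sum_{j=0}^{r-1}\E f\big(B^1(w)+\dots+B^{k_j}(w)\big),
\qquad
\bar F(z)=\frac1r\sum_{j=0}^{r-1}F(\gamma^jz).
\end{equation}
The function $S$ is a finite average that approximates $\bar F$, and $\bar F$ is $F$ smoothed along rays. By Lemma~\ref{lem:concave}, $\bar F$ is nondecreasing and concave, and
\begin{equation}\label{eq:bar}
(1-1/r)F\le\bar F\le F .
\end{equation}
The algorithm enumerates all seeds and computes a rational $\hat S(w)$ with $S(w)\le\hat S(w)\le(1+\tau)S(w)$. We write $R(w)=(1+13/r)\hat S(w)$.

\smallskip\noindent\textbf{Local Search.}
Let $w^{i\to v}$ denote $w$ with coordinate $i$ set to $v$. Given prices $\pi\in\R_+^p$, put $\Phi(w)=\hat S(w)-\pi\cdot w$. The procedure $\textsc{Search}(\pi)$ starts at $w=0$. While some $i$ and some $v\in\Gamma$ satisfy
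\[
\Phi(w^{i\to v})>\Phi(w)+\tau\hat S(w),
\]
it replaces $w$ by $w^{i\to v}$. It returns the final $w$.

\smallskip\noindent\textbf{Testing a Target Value.}
For $V>0$, consider the polyhedron
\[
\mathcal P_V=\big\{(c,\pi)\in\R^{1+p}:\ \pi\ge0,\ \ c+\pi\cdot z\le V\ \ \forall z\in\Q,\ \ c+\pi\cdot w\ge R(w)\ \ \forall w\in\Gamma^p\big\}.
\]
The procedure $\textsc{Test}(V)$ sets $\mathcal W=\{0\}$ and runs the algorithm of Lemma~\ref{lem:gls} on $\mathcal P_V$. It answers a query $(c,\pi)$ as follows.
\begin{enumerate}
\item If some $\pi_i<0$, return the inequality $\pi_i\ge0$.
\item Find a vertex $\lambda$ of $\D$ that maximizes $\pi\cdot z(\lambda)$. If $c+\pi\cdot z(\lambda)>V$, return the inequality of $z(\lambda)$.
\item Let $w=\textsc{Search}(\pi)$. If $c+\pi\cdot w<R(w)$, add $w$ to $\mathcal W$ and return its inequality.
\item Otherwise, stop and \emph{accept}.
\end{enumerate}
If the algorithm outputs a point of $\mathcal P_V$, we submit it as one more query, which is then accepted. If it asserts emptiness, the test \emph{rejects}.

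\smallskip\noindent\textbf{Algorithm 1.}
Set $V=V_0=\max_{z\in\Q}\sum_iz_i\|a_i\|^2$. If $V_0=0$, output any feasible $\lambda$ and $V^*=0$. Otherwise, multiply $V$ by $1-1/r$ as long as $\textsc{Test}(V)$ accepts. With the set $\mathcal W$ from the rejecting test, solve the linear program
\begin{equation}\label{eq:lp}
\max\Big\{\sum_{w\in\mathcal W}\omega_wR(w):\ \ \omega\ge0,\ \ \sum_w\omega_w=1,\ \ \lambda\in\D,\ \ \sum_w\omega_ww\le z(\lambda)\Big\}.
\end{equation}
Output the optimal $\lambda$ and the number $V^*=V/(1+14/r)$.

\begin{thm}\label{thm:main}
For every instance of \eqref{eq:problem} and every $\epsilon\in(0,1)$, the deterministic Algorithm~1 outputs $\lambda\in\D$ and a rational $V^*$ such that
\[
U(\lambda)\ \ge\ V^*\ \ge\ (1-\epsilon)\max_{\lambda'\in\D}U(\lambda').
\]
It uses $2^{O(\epsilon^{-9}\log(2/\epsilon))}\,\nu^{O(1)}$ bit operations, where both implied constants are absolute.
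\end{thm}
We prove it in Section~\ref{sec:proof2}.

\subsection{Proof of Theorem~\ref{thm:prg}}\label{sec:proof1}
The central step compares one batch with a larger Poisson sample that is received only with small probability.

\begin{lem}\label{lem:batch}
For every batch $B$ with mean $b$ and every $C\ge2$,
\[
\E f(B)\ge\frac{C-2}{C^2}\,F(Cb).
\]
\end{lem}
The proof is in Appendix~\ref{app:batch}. We also use an elementary bound. If $X\ge0$ and $\E X\le1$, then
\begin{equation}\label{eq:min}
\E\min(1,X)\ge\E X-\E(X-\E X)_+\ge\E X-\tfrac12\sqrt{\Var X}.
\end{equation}
Extend $B^1,B^2,\dots$ to an infinite i.i.d.\ sequence. Write $Z_j=B^1+\dots+B^j$ and $v_j=\E f(Z_j)$.

\smallskip\noindent\emph{Lower bound.}
Let $C=k^{1/3}$ and $\kappa=(C-2)/C^2\in[0,1]$. Let $B'$ equal $N_{Cb}$ with probability $\kappa$ and $0$ otherwise. Applying Lemma~\ref{lem:batch} to the function \eqref{eq:shift} gives
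\[
\E f(n+B^1)\ge\E f(n+B')\qquad\text{for every }n\in\N^p .
\]
Replace $B^1,\dots,B^k$ by independent copies of $B'$, one at a time, each time conditioning on the other $k-1$ summands. No replacement increases the expectation. After all $k$ replacements, the sum is distributed as $N_{JCb}$ with $J\sim\mathrm{Binomial}(k,\kappa)$.

Put $X=JC/k$. Then $\E X=1-2/C$ and $\Var X\le C^2\kappa/k\le C^{-2}$. By Lemma~\ref{lem:concave} and \eqref{eq:min},
\[
v_k\ge\E F(Xkb)\ge\E\min(1,X)\,F(kb)\ge\Big(1-\frac{5}{2C}\Big)F(kb).
\]

\noindent\emph{Upper bound.}
By DR-submodularity, the sequence $v_j$ is nondecreasing and concave, and $v_0=0$. Hence $v_j\ge\min(1,j/k)v_k$. Let $J\sim\mathrm{Poisson}(k)$ be independent of the batches. Then \eqref{eq:min} gives
\begin{equation}\label{eq:cp}
\E f(Z_J)\ge\big(1-\tfrac12k^{-1/2}\big)v_k .
\end{equation}
By Poisson thinning, $Z_J=\sum_mJ_mm$. Here $m$ ranges over the finite support of the batch, and the $J_m$ are independent Poisson variables with means $k\Pr[B^1=m]$.

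For $n,m',m''\in\N^p$, let $g(j,j')=f(n+jm'+j'm'')$. DR-submodularity gives
\[
g(j,j)+g(j',j')\le g(j,j')+g(j',j).
\]
So $\E g(Y,Y)\le\E g(Y,Y')$ for i.i.d.\ Poisson variables $Y,Y'$. In other words, replacing a term $Y(m'+m'')$ by $Ym'+Y'm''$ does not decrease the expectation of $f$.

After finitely many such replacements, every nonzero term of $Z_J$ is a unit vector with its own independent Poisson multiplier. The sum is then distributed as $N_{kb}$. Thus $\E f(Z_J)\le F(kb)$. The claim follows from \eqref{eq:cp} and $(1-\frac12k^{-1/2})^{-1}\le1+k^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof2}
We need three lemmas. The first, proved in Appendix~\ref{app:est}, applies Theorem~\ref{thm:prg} to the estimator.

\begin{lem}\label{lem:est}
Let $w\in\Gamma^p$.
\begin{enumerate}
\item[(a)] $(1-\eta)\bar F(w)\le S(w)\le(1+\eta)\bar F(w)$.
\item[(b)] If $\xi\in\Gamma^p$ is comparable with $w$, then $S(\xi)-S(w)\le\sum_i\big(S(w^{i\to\xi_i})-S(w)\big)$.
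\item[(c)] The value $\hat S(w)$ can be computed in time $2^{O(K\log K)}\poly(\nu)$, with bit length $\poly(\nu,r)$.
\end{enumerate}
\end{lem}

The second, proved in Appendix~\ref{app:round}, shows that the grid is fine enough. Its random vector is used only in the analysis.

\begin{lem}\label{lem:round}
For every $y\in[0,(1+\eta)u]^p$, there is a random $\xi\in\Gamma^p$ with $\E\xi\le y$ and $\E\bar F(\xi)\ge(1-\eta)\bar F(y)$. Every $w\in\Gamma^p$ comparable with $y$ is comparable with every outcome of $\xi$.
\end{lem}

The third, proved in Appendix~\ref{app:search}, shows that a local optimum is almost a global one.

\begin{lem}\label{lem:search}
For rational $\pi\ge0$, the output $w$ of $\textsc{Search}(\pi)$ satisfies
\[
R(w)-\pi\cdot w\ \ge\ (1-2/r)F(z)-\pi\cdot z\qquad\text{for all }z\in\Q .
\]
The number of evaluations of $\hat S$ is polynomial in $\nu$, $r$ and the bit length of $\pi$.
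\end{lem}

Since $\OPT\le V_0$, the case $V_0=0$ is trivial. Assume $V_0>0$.

\smallskip\noindent\emph{An accepting test.}
Suppose $\textsc{Test}(V)$ accepts at $(c,\pi)$, with $w=\textsc{Search}(\pi)$. Let $z^*$ maximize $F$ over $\Q$. Steps 2 and 3 and Lemma~\ref{lem:search} give
\begin{equation}\label{eq:accept}
V\ge c+\pi\cdot z^*\ge R(w)-\pi\cdot w+\pi\cdot z^*\ge(1-2/r)\OPT .
\end{equation}

\noindent\emph{A rejecting test.}
Suppose $\textsc{Test}(V)$ rejects. Define $\mathcal P'$ like $\mathcal P_V$, with $\mathcal W$ in place of $\Gamma^p$. Every answer given during the run is also a valid oracle answer for $\mathcal P'$. The algorithm of Lemma~\ref{lem:gls} is deterministic and asserted emptiness, so $\mathcal P'$ is empty.

Program \eqref{eq:lp} is feasible, because $0\in\mathcal W$, and it is bounded. By linear programming duality, its value is
\[
\min_{\pi\ge0}\Big[\max_{w\in\mathcal W}\big(R(w)-\pi\cdot w\big)+\max_{z\in\Q}\pi\cdot z\Big].
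\]
This value exceeds $V$. Otherwise, a minimizing $\pi$, with $c$ equal to the first maximum, would give a point of $\mathcal P'$.

By Lemma~\ref{lem:est}(a) and \eqref{eq:bar},
\[
R(w)\le(1+13/r)(1+\eta)^2F(w)\le(1+14/r)F(w).
\]
By Lemma~\ref{lem:concave}, an optimal solution of \eqref{eq:lp} therefore satisfies
\[
U(\lambda)=F(z(\lambda))\ge\sum_w\omega_wF(w)\ge\frac{V}{1+14/r}=V^*.
\]

\noindent\emph{Approximation factor.}
At the first rejection, either $V=V_0\ge\OPT$, or the target $V/(1-1/r)$ was accepted. By \eqref{eq:accept}, in both cases $V\ge(1-3/r)\OPT$. Hence
\[
V^*\ge\frac{1-3/r}{1+14/r}\,\OPT\ge(1-17/r)\OPT\ge(1-\epsilon)\OPT .
\]

\noindent\emph{Running time.}
We have $V_0\le2^{\poly(\nu)}$. At a vertex of $\D$ attaining $V_0$, some $i$ has $z_i>0$ and $\|a_i\|^2>0$. Both numbers have bit length $\poly(\nu)$, so
\[
\OPT\ge(1-e^{-z_i})\log(1+\|a_i\|^2)\ge2^{-\poly(\nu)}.
\]
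By \eqref{eq:accept}, a rejection occurs within $r\poly(\nu)$ tests.

In the definition of $\mathcal P_V$, it suffices to let $z$ range over images of vertices of $\D$. All defining inequalities then have bit length $\poly(\nu,r)$. By Lemmas~\ref{lem:gls} and~\ref{lem:search}, the algorithm performs $\poly(\nu,r)$ evaluations of $\hat S$ and $\poly(\nu,r)$ other bit operations. Lemma~\ref{lem:est}(c) and $K=O(\epsilon^{-9})$ give the stated bound. \qed

\section{Extensions}\label{sec:ext}
The proof uses only that $\D$ is a nonempty polytope given by rational inequalities, and that $z(\lambda)$ is a rational linear map that is nonnegative on $\D$. Theorem~\ref{thm:main} therefore covers the following settings.

\smallskip\noindent\textbf{Multicast and General Topologies.}
Routing over a given list of paths in an arbitrary directed graph yields linear constraints. The multicast constraints of~\cite{li} bound a sum of maxima of path rates. They become linear once each maximum is replaced by an auxiliary variable that bounds it from above.

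\smallskip\noindent\textbf{Heterogeneous Sources.}
If the noise depends on the source, index the vectors $a_i$ by learner, source and feature. Suppose further that each source draws its features from a given finitely supported distribution, and that routing ignores the features. By Poisson thinning, the counts at a learner remain independent Poisson variables, with means linear in the rates. The Gaussian feature distributions of~\cite{li} are not covered.

\smallskip\noindent\textbf{Evaluating an Allocation.}
If $\D$ is a single point $\lambda$, then $V^*$ is a deterministic $(1-\epsilon)$-approximation of $U(\lambda)$.

\section{Conclusion}\label{sec:concl}
The experimental design network problem has a deterministic approximation scheme whose running time is a function of $\epsilon$ times a fixed polynomial. The reason is that the expected log-determinant cannot distinguish Poisson arrivals from a few independent batches with suitable second moments. We do not know whether a deterministic running time polynomial in $1/\epsilon$ is possible. The optimal error in Theorem~\ref{thm:prg}, and a deterministic treatment of continuous feature distributions, are also left open.

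\begin{thebibliography}{99}\small
\bibitem{liu} Y.~Liu, Y.~Li, L.~Su, E.~Yeh, and S.~Ioannidis, ``Experimental design networks: A paradigm for serving heterogeneous learners under networking constraints,'' arXiv:2201.04830, 2022.
\bibitem{bian} A.~A. Bian, B.~Mirzasoleiman, J.~Buhmann, and A.~Krause, ``Guaranteed non-convex optimization: Submodular maximization over continuous domains,'' in \emph{AISTATS}, 2017.
\bibitem{li} Y.~Li, L.~Su, C.~Joe-Wong, E.~Yeh, and S.~Ioannidis, ``Distributed experimental design networks,'' arXiv:2401.04996, 2024.
\bibitem{dry} S.~Dughmi, T.~Roughgarden, and Q.~Yan, ``From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions,'' in \emph{STOC}, 2011.
\bibitem{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, 2011.
\bibitem{ozcan} G.~\"Ozcan, A.~Moharrer, and S.~Ioannidis, ``Submodular maximization via Taylor series approximation,'' arXiv:2101.07423, 2021.
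\bibitem{bf} N.~Buchbinder and M.~Feldman, ``Extending the extension: Deterministic algorithm for non-monotone submodular maximization,'' arXiv:2409.14325, 2024.
\bibitem{gupta} A.~Gupta, J.~Hu, G.~Kehne, and R.~Levin, ``Pairwise-independent contention resolution,'' arXiv:2406.15876, 2024.
\bibitem{dkp} S.~Dughmi, Y.~H. Kalayci, and N.~Patel, ``Limitations of stochastic selection with pairwise independent priors,'' arXiv:2310.05240, 2023.
\bibitem{forster} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{bdwy} B.~Barak, Z.~Dvir, A.~Wigderson, and A.~Yehudayoff, ``Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes,'' in \emph{STOC}, 2011.
\bibitem{hln} W.~Hachem, P.~Loubaton, and J.~Najim, ``Deterministic equivalents for certain functionals of large random matrices,'' \emph{Ann. Appl. Probab.}, 2007.
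\bibitem{dlm} M.~Derezi\'nski, F.~Liang, and M.~W. Mahoney, ``Exact expressions for double descent and implicit regularization via surrogate random design,'' in \emph{NeurIPS}, 2020.
\bibitem{nn} J.~Naor and M.~Naor, ``Small-bias probability spaces: Efficient constructions and applications,'' \emph{SIAM J. Comput.}, 1993.
\bibitem{aghp} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta, ``Simple constructions of almost $k$-wise independent random variables,'' \emph{Random Struct. Algorithms}, 1992.
\bibitem{fmv} U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak, ``Maximizing non-monotone submodular functions,'' \emph{SIAM J. Comput.}, 2011.
\bibitem{cv} R.~Carr and S.~Vempala, ``Randomized metarounding,'' \emph{Random Struct. Algorithms}, 2002.
\bibitem{horel} T.~Horel, S.~Ioannidis, and S.~Muthukrishnan, ``Budget feasible mechanisms for experimental design,'' in \emph{LATIN}, 2014.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
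\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:concave}}\label{app:concave}
Write $\Delta_ig(n)=g(n+e_i)-g(n)$. If $g$ grows at most linearly, termwise differentiation gives $\partial_i\E g(N_z)=\E\Delta_ig(N_z)$. Hence $\nabla F\ge0$ and $\partial_i\partial_jF(z)=\E\Delta_i\Delta_jf(N_z)$.

Fix $n$ and take $\tilde a_i$ from \eqref{eq:shift}. For all $i,j$, including $i=j$,
\[
f(n+e_i+e_j)-f(n)=\log\big[(1+\|\tilde a_i\|^2)(1+\|\tilde a_j\|^2)-(\tilde a_i^\top\tilde a_j)^2\big].
\]
Let $G$ be the Gram matrix of the vectors $\tilde a_i/\sqrt{1+\|\tilde a_i\|^2}$. Then $|G_{ij}|<1$ and
\[
\Delta_i\Delta_jf(n)=\log(1-G_{ij}^2)=-\sum_{k\ge1}\frac{G_{ij}^{2k}}{k}.
\]
By the Schur product theorem, every entrywise power of $G$ is positive semidefinite. Thus $\nabla^2F\preceq0$. \qed

\smallskip
A footnote of~\cite{liu} reports a non-concave instance with one learner and $d=1$. That case can be checked separately. The identity $\log(1+y)=\int_0^\infty(1-e^{-sy})e^{-s}\,ds/s$ gives
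\[
F(z)=\int_0^\infty\Big(1-\exp\Big(-\sum_iz_i(1-e^{-sa_i^2})\Big)\Big)e^{-s}\,\frac{ds}{s},
\]
and the integrand is concave in $z$.

\section{Proof of Lemma~\ref{lem:batch}}\label{app:batch}
For $A\succeq0$, define the \emph{soft rank} $\rho(A)=\tr\big(A(I+A)^{-1}\big)$. It is nondecreasing in each eigenvalue of $A$, and
\begin{equation}\label{eq:int}
f(n)=\int_0^1\rho(sM(n))\,\frac{ds}{s}.
\end{equation}
If $0\prec P\preceq I$, then $P^{1/2}AP^{1/2}$ has the same eigenvalues as $A^{1/2}PA^{1/2}\preceq A$. Therefore
\begin{equation}\label{eq:contract}
\rho(P^{1/2}AP^{1/2})\le\rho(A).
\end{equation}
If $b_i=0$, then $B_i=0$ almost surely. We delete such coordinates, so that $\mu=Cb$ has positive entries.

\smallskip\noindent\emph{Step 1: a second-moment bound.}
We claim that, for any vectors $c_1,\dots,c_p$,
\begin{equation}\label{eq:second}
\E\rho\Big(\sum_iB_ic_ic_i^\top\Big)\ge\tr W-2\tr(W^2),
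\qquad W=\sum_i\frac{b_i\,c_ic_i^\top}{1+\|c_i\|^2}.
\end{equation}
Let $X,Y$ be matrices of equal size, and put $H=I+X^\top X$. Expanding $\|YH^{1/2}-XH^{-1/2}\|_F^2\ge0$ gives
\[
\rho(XX^\top)=\tr(XH^{-1}X^\top)\ge2\tr(XY^\top)-\|XY^\top\|_F^2-\|Y\|_F^2 .
\]
Let $t_i=1/(1+\|c_i\|^2)$. Let $X$ contain $B_i$ columns equal to $c_i$ for each $i$, and let the corresponding columns of $Y$ be $t_ic_i$. Then $XY^\top=\sum_iB_it_ic_ic_i^\top$, so $\E\tr(XY^\top)=\tr W$. Since $B$ is a batch,
\begin{align*}
\E\|XY^\top\|_F^2&=\sum_{i,j}\E[B_iB_j]\,t_it_j(c_i^\top c_j)^2\le2\tr(W^2)+\sum_ib_it_i^2\|c_i\|^4,\\
\E\|Y\|_F^2&=\sum_ib_it_i^2\|c_i\|^2 .
\end{align*}
The two sums over $i$ on the right add up to $\tr W$. This proves \eqref{eq:second}.

\smallskip\noindent\emph{Step 2: an upper bound on the Poisson expectation.}
For $s\ge0$ and $y\in(0,\infty)^p$, define
\[
\Psi(s,y)=\log\det(I+sM(y))+\sum_i\Big(\mu_i\log\frac{\mu_i}{y_i}-\mu_i+y_i\Big),
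\qquad\psi(s)=\min_y\Psi(s,y).
\]
All terms are nonnegative, and the $i$th summand tends to infinity as $y_i\to0$ or $y_i\to\infty$. So the minimum is attained.

The determinant $\det(I+M(n))$ is affine in each $n_i$. By independence, $\E e^{f(N_y)}=\det(I+M(y))$. Let $\mathsf p_y$ be the probability mass function of $N_y$. Jensen's inequality gives
\[
\E\Big[f(N_\mu)+\log\frac{\mathsf p_y(N_\mu)}{\mathsf p_\mu(N_\mu)}\Big]\le\log\E e^{f(N_y)}=\log\det(I+M(y)).
\]
The expectation of $\log(\mathsf p_\mu(N_\mu)/\mathsf p_y(N_\mu))$ is exactly the sum in the definition of $\Psi$. Hence
\begin{equation}\label{eq:dv}
F(\mu)\le\psi(1).
\end{equation}

\noindent\emph{Step 3: comparison at each scale.}
The function $\psi$ is a minimum of nondecreasing concave functions of $s$, so it is nondecreasing and concave. Also, $0\le\psi(s)\le\Psi(s,\mu)\to0$ as $s\to0$. Thus $\psi$ is differentiable almost everywhere, and $\psi(1)=\int_0^1\psi'(s)\,ds$.

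Fix $s>0$ at which $\psi$ is differentiable, and let $y$ attain $\psi(s)$. The function $\Psi(\cdot,y)$ touches $\psi$ from above at $s$. Therefore
\[
\psi'(s)=\partial_s\Psi(s,y)=\rho(sM(y))/s .
\]
Put $P=(I+sM(y))^{-1}$ and $c_i=\sqrt s\,P^{1/2}a_i$. The condition $\partial\Psi/\partial y_i=0$ reads $y_i(1+\|c_i\|^2)=Cb_i$. For these vectors, the matrix in \eqref{eq:second} is
\[
W=\frac1C\sum_iy_ic_ic_i^\top=\frac1C(I-P).
\]
It satisfies $0\preceq W\preceq I/C$ and $\tr W=\rho(sM(y))/C=s\psi'(s)/C$. By \eqref{eq:contract} and \eqref{eq:second},
\[
\E\rho(sM(B))\ge\E\rho\Big(\sum_iB_ic_ic_i^\top\Big)\ge\Big(1-\frac2C\Big)\tr W=\frac{C-2}{C^2}\,s\,\psi'(s).
\]
Integrate against $ds/s$ over $(0,1)$, and apply \eqref{eq:int} and \eqref{eq:dv}. \qed

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
(a) We first show that $B(w)$ is a batch with mean $b=w/K$. Each $h_i$ is uniform on $\{0,\dots,L-1\}$, and $b_i$ is a multiple of $1/L$. So $B_i(w)$ is $\lfloor b_i\rfloor$ plus a Bernoulli variable with mean $b_i-\lfloor b_i\rfloor$. Its mean is $b_i$, and its variance is at most $b_i$.

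For $i\ne j$, the event $P_i(\alpha_0)=P_j(\alpha_0)$ has probability at most $l/q\le1/L$. Conditioned on this event, $h_i$ is uniform. Conditioned on its complement, the pair $(h_i,h_j)$ is uniform. Each value of the pair therefore has probability at most $2/L^2$. This gives $\E[B_i(w)B_j(w)]\le2b_ib_j$.

For $j<r$ we have $\gamma^j\ge1-1/r\ge1/2$. Hence $k_j\ge64r^9$ and $\gamma^j\le k_j/K\le(1+2/K)\gamma^j$. By Theorem~\ref{thm:prg} and Lemma~\ref{lem:concave}, the $j$th expectation in \eqref{eq:S} lies between
\[
\big(1-\tfrac58\eta\big)F(\gamma^jw)\qquad\text{and}\qquad\big(1+\tfrac18\eta\big)\big(1+\tfrac1{64}\eta\big)F(\gamma^jw).
\]
Averaging over $j$ proves (a).

(b) For comparable $n,n'\in\N^p$, changing one coordinate at a time and using DR-submodularity gives
\[
f(n')-f(n)\le\sum_i\big(f(n^{i\to n_i'})-f(n)\big).
\]
Fix $j$ and all seeds. Coordinate $i$ of $B^1(w)+\dots+B^{k_j}(w)$ is a nondecreasing function of $w_i$ alone. Apply the inequality to the count vectors of $w$ and $\xi$, and average.

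(c) There are $q^{3K}\le(2lL)^{3K}$ choices of seeds. We have $L\le K^2$ and
\[
l^{3K}\le(3K)!\,e^l\le(3K)!\,e\,(p+1)^2 .
\]
So $S(w)$ is an average of $2^{O(K\log K)}p^2$ terms. Each term is the logarithm of a rational number that is at least $1$ and is computable exactly in time $\poly(\nu,r)$. We can thus decide whether $S(w)=0$. If it is not, then $2^{-\poly(\nu,r)}\le S(w)\le\poly(\nu,r)$. Computing the logarithms and their average to $\poly(\nu,r)$ bits, always rounding up, gives $\hat S(w)$. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
We choose the coordinates of $\xi$ independently.
\begin{itemize}
\item If $y_i\ge1$, let $\xi_i$ be the largest element of $\Gamma$ not exceeding $y_i$. The grid spacing on $[2^e,2^{e+1}]$ is $2^e\eta$ for $0\le e\le E$, and $y_i\le(1+\eta)u$. Hence $\xi_i\ge(1-\eta)y_i$.
\item If $y_i<1$, write $y_i=\eta(j+\beta)$ with $j\in\N$ and $0\le\beta<1$. Let $\xi_i=\eta(j+1)$ with probability $\beta$, and $\xi_i=\eta j$ otherwise.
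\end{itemize}
Then $\E\xi\le y$. Each $\xi_i$ is a nearest grid point below or above $y_i$, and $\xi_i=y_i$ when $y_i\in\Gamma$. This proves the claim about comparability.

Fix $t\in(0,1]$. We have $\E F(t\xi)=\E f(N_{t\xi})$, and the coordinates of $N_{t\xi}$ are independent. In the first case, coordinate $i$ is Poisson with mean at least $(1-\eta)ty_i$. In the second case, it is a Poisson variable with mean $t\eta j$ plus an independent variable $Y\in\N$ with
\[
\beta':=\Pr[Y\ge1]=\beta(1-e^{-t\eta})\ge(1-\eta)t\eta\beta .
\]
Let $Y'$ be Poisson with mean $\beta'$. Every nondecreasing concave $g:\N\to\R$ satisfies
\[
\E g(Y)\ge g(0)+\beta'\big(g(1)-g(0)\big)\ge\E g(Y').
\]
The function $f$ is nondecreasing and concave in each coordinate. We may therefore replace each $Y$ by $Y'$ without increasing the expectation. This yields
\[
\E F(t\xi)\ge F\big((1-\eta)ty\big)\ge(1-\eta)F(ty).
\]
Average over $t=\gamma^0,\dots,\gamma^{r-1}$. \qed

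\section{Proof of Lemma~\ref{lem:search}}\label{app:search}
\emph{Termination.}
Initially $\Phi=0$. After the first move, $\Phi$ is a positive rational of polynomial bit length. Since $\hat S\ge\Phi$, every later move multiplies $\Phi$ by more than $1+\tau$. Also, $\Phi\le\max\hat S\le\poly(\nu,r)$. So there are polynomially many moves, and each examines at most $p|\Gamma|$ points.

\smallskip\noindent\emph{Comparable points.}
Let $w$ be the output, and put $A=\bar F(w)$. By the stopping rule and $S\le\hat S\le(1+\tau)S$, every $i$ and every $v\in\Gamma$ satisfy
\[
S(w^{i\to v})-S(w)-\pi_i(v-w_i)\le\big((1+\tau)^2-1\big)S(w)\le3\tau S(w).
\]
Sum over $i$, and use Lemma~\ref{lem:est}(b) and $3p\tau=\eta$. For every $\xi\in\Gamma^p$ comparable with $w$, we get
\[
S(\xi)-\pi\cdot\xi\le(1+\eta)S(w)-\pi\cdot w .
\]
Now let $y\in[0,(1+\eta)u]^p$ be comparable with $w$. Take the expectation over the vector $\xi$ of Lemma~\ref{lem:round}. Using Lemma~\ref{lem:est}(a) and $\pi\ge0$, we obtain
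\begin{equation}\label{eq:comp}
(1-2\eta)\bar F(y)-\pi\cdot y\le(1+3\eta)A-\pi\cdot w .
\end{equation}

\noindent\emph{Smoothness along the ray.}
Let $\delta=A-\bar F(\gamma w)$. By Lemma~\ref{lem:concave}, $0\le\delta\le\theta A$. The sums defining $\bar F$ telescope:
\[
r\big(\bar F(w/\gamma)-A-\delta\big)=\big[F(w/\gamma)-F(w)\big]-\big[F(\gamma^{r-1}w)-F(\gamma^rw)\big].
\]
The first bracket is nonnegative. The second is at most $\theta F(\gamma^{r-1}w)\le\theta A$. Since $\theta/r=\eta$,
\begin{equation}\label{eq:ray}
\bar F(w/\gamma)\ge A+\delta-\eta A .
\end{equation}

\noindent\emph{Arbitrary points.}
Fix $z\in\Q$. Taking $y=\gamma w$ in \eqref{eq:comp} gives
\begin{equation}\label{eq:down}
\theta\,\pi\cdot w\le\delta+5\eta A .
\end{equation}
Next, concavity, \eqref{eq:ray} and $\theta\delta\le\theta^2A\le\eta A$ give
\[
\bar F(w+\theta z)\ge\gamma\bar F(w/\gamma)+\theta\bar F(z)\ge\big[(1-\theta-2\eta)A+\delta\big]+\theta\bar F(z).
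\]
The bracket is at most $A$. Since $\|z\|_\infty\le\eta u$, we may take $y=w+\theta z$ in \eqref{eq:comp}. This gives
\begin{equation}\label{eq:up}
\theta\,\pi\cdot z\ge(1-2\eta)\theta\bar F(z)+\delta-(\theta+7\eta)A .
\end{equation}
Subtract \eqref{eq:down} from \eqref{eq:up} and divide by $\theta$. As $\eta/\theta=1/r$,
\[
\pi\cdot(z-w)\ge(1-2\eta)\bar F(z)-(1+12/r)A .
\]
By \eqref{eq:bar}, $(1-2\eta)\bar F(z)\ge(1-2/r)F(z)$. By Lemma~\ref{lem:est}(a),
\[
(1+12/r)A\le\frac{1+12/r}{1-\eta}\,\hat S(w)\le R(w).
\]
These three inequalities prove the lemma. \qed

\end{document}
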